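\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\e}{{\rm e}}
\newcommand{\dd}{{\rm d}}
\newcommand{\cS}{\mathcal S}
\newcommand{\bu}{\overline u}
\newcommand{\bv}{\overline v}

\title{Long-range excitation and the loss of synchrony\\ in high-gain Wilson-Cowan networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large scale brain models often join Wilson-Cowan oscillators through their excitatory populations alone, and test synchrony with a master stability function. For a Heaviside firing rate this test is unavailable, because the fate of a perturbation depends on the order in which nodes cross threshold. We show that this dependence causes a general instability in networks of identical nodes with local inhibition and non-negative, row-normalised excitatory coupling. Take any stable non-sliding oscillation of a Heaviside node, and let $p$ be the least distance of its excitatory activity from $0$ and $1$. At every coupling strength, synchrony is unstable in all-to-all networks of more than $1/p$ nodes, and in neural fields with any non-negative integrable kernel. On an arbitrary network with long-range weights at most $\eta$ and a sigmoid of small width $\epsilon$, some perturbation of size $O(\epsilon+\eta^\nu)$ grows to order one, for a fixed $\nu>0$. For a two-parameter family of symmetric nodes we prove that the all-to-all threshold $1/p$ is exact, and we find the high-gain master stability function in closed form. The two criteria disagree in both directions. In particular, there are nodes whose steep sigmoidal versions have linearly stable synchrony on every connected undirected network, although three Heaviside nodes coupled all-to-all are already unstable. Finally, if conduction delays are positive and shorter than both the active and the silent phase, then every non-sliding synchronous Heaviside oscillation is unstable, on every network with at least one connection.
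\end{abstract}

\section{Introduction}

The Wilson-Cowan equations \cite{WC} describe a patch of cortex by the activities of one excitatory and one inhibitory population. A model of the whole brain is obtained by placing a copy at each node of a graph. Since long cortical fibres are excitatory, a common choice is to keep inhibition local and to join only the excitatory populations \cite{Deco,Nicola,AlDarabsah,Nelson}. A basic question is whether the nodes of such a network can oscillate in synchrony. For a sigmoidal firing rate the standard tool is the master stability function (MSF) \cite{Pecora}, which reduces the question to one planar Floquet problem for each eigenvalue of the connectivity matrix.

Coombes, Lai, \c{S}ayli and Thul \cite{CLST} solved these Floquet problems for a piecewise linear firing rate, and then considered its infinite-gain limit, the Heaviside function. There the reduction breaks down. A perturbation makes the nodes cross threshold one after another, and each order of crossing has its own product of saltation matrices. They observed numerically that the eigenvalues of these products appear to reflect the stability of the high-gain network, while warning that the two models may differ. This left open when a Heaviside network synchronises, and whether the high-gain MSF can tell us. The saltation approach is surveyed in \cite{Review}. The general theory of flows through simultaneous switches \cite{Burden} supplies a piecewise linear first approximation and a sufficient condition for stability, but does not decide these questions.

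Here we address both questions for the architecture just described, with identical nodes and non-negative, row-normalised coupling of any strength. Consider any stable oscillation of a Heaviside node that does not slide, with excitatory activity $\bu(t)$, and put
\[
p=\min\{\min\bu,\ 1-\max\bu\}.
\]
We prove that a group of leading nodes runs away from the rest whenever it makes up less than a fraction $p$ of an evenly mixed population. Hence synchrony is unstable in all-to-all networks with $N>1/p$ nodes, and in neural fields with non-negative kernels. For an arbitrary network with small weights, or for a steep sigmoid, the same mechanism amplifies a small but finite perturbation to order one (Theorem~\ref{thm:runaway} and Corollary~\ref{cor:examples}). For a family of symmetric nodes we prove that $N=1/p$ is the exact all-to-all stability boundary, and that the high-gain MSF, which does not see $N$, can err on either side of it (Theorems~\ref{thm:msf} and~\ref{thm:size}). With short positive conduction delays the Heaviside instability occurs on every network (Theorem~\ref{thm:delay}).

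The mechanism is simple. At its minimum $p_1$, the activity $\bu$ changes from falling at rate $p_1$ to rising at rate $1-p_1$. If a fraction $m$ of a population has switched on, its mean activity therefore changes at rate $m-p_1$. While $m<p_1$ the mean is still falling, and nodes that are late are made later still. The main work is to show that this effect survives the inhibitory feedback over a full cycle, for every node and every coupling strength.

Related ideas are well known for spiking neurons. Excitation often desynchronises them \cite{vV,Ernst}, and the locking theorem of Gerstner, van Hemmen and Cowan \cite{Gerstner} asks that the input be rising at the moment of firing. The dependence of stability on firing order and on cluster size appears in \cite{Timme,Kirst}. The loss of single units from a cluster is the `evaporation' of \cite{Pikovsky}. Our use of positive matrices has a precedent in the work of Glass and Pasternack \cite{Glass} on cycles of switching networks.

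In \S\ref{sec:node} we describe the oscillations of one node, and introduce coordinates that measure the timing of its two populations. In \S\ref{sec:network} we follow a network through a switch, with errors that are uniform in its size, and prove the runaway instability. In \S\ref{sec:solvable} we solve the symmetric family and compare it with the MSF. Delays are treated in \S\ref{sec:delay}, and \S\ref{sec:conclusion} discusses what remains open.

\section{The Wilson-Cowan model and its switching oscillations}\label{sec:node}

A single node obeys
\begin{equation}\label{node}
\dot u=-u+F(U),\quad \tau\dot v=-v+F(V),\qquad
U=I_u+wu-w^{vu}v,\quad V=I_v+w^{uv}u-w^{vv}v .
\end{equation}
We write $w$ for the weight $w^{uu}$, and assume $w,w^{vu},w^{uv},\tau>0$ and $w^{vv}\ge0$. The firing rate is either the Heaviside function $H$, in which case we set $\epsilon=0$, or a sigmoid $F(x)=f(x/\epsilon)$ with $\epsilon>0$. The profile $f$ is fixed. It is continuous and piecewise $C^1$, has limits $0$ and $1$ at $-\infty$ and $+\infty$, and satisfies $0\le f'(x)\le C(1+|x|)^{-3}$. The logistic function and the piecewise linear rate of \cite{CLST} are examples. Note that $\int|F-H|\,\dd x=O(\epsilon)$, and that $F-H$ and $F'$ are $O(\epsilon)$ away from the origin.

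Periodic orbits for $F=H$ were constructed by Harris and Ermentrout \cite{Harris} and in \cite{CLST}. We consider those that do not slide. By an \emph{oscillation} we mean a $\Delta$-periodic solution $(\bu,\bv)$ with $F=H$ on which the inputs vanish only at four times $T_1<T_2<T_3<T_4$ in each period, with non-zero one-sided derivatives there. At these times, in turn, $U$ becomes positive, $V$ becomes positive, $U$ becomes negative and $V$ becomes negative. The oscillation is \emph{stable} if its non-trivial Floquet multiplier $\mu_0$ is less than one.

Both activities lie in $(0,1)$ and take their extreme values at the switches. We put
\[
p_1=\bu(T_1),\quad p_2=\bv(T_2),\quad p_3=1-\bu(T_3),\quad p_4=1-\bv(T_4),\qquad p=\min(p_1,p_3).
\]
Let $a_k>0$ be the speed with which the relevant input arrives at zero at time $T_k$. Thus
\begin{equation}\label{speeds}
a_1=w^{vu}\bv(T_1)/\tau-wp_1,\qquad a_2=w^{uv}(1-\bu(T_2))+w^{vv}p_2/\tau .
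\end{equation}
The input leaves zero with speed $a_k+w$ for odd $k$, and with speed $a_k-w^{vv}/\tau>0$ for even $k$. Hence
\begin{equation}\label{s}
s_k=\frac{p_{k+1}}{1-p_{k+1}}\left(1-\frac{w^{vv}}{\tau a_{k+1}}\right)>0,\qquad k=1,3 .
\end{equation}
The reflection $(u,v,F(x))\mapsto(1-u,1-v,1-F(-x))$ preserves the form of the model, with new constants $I_u,I_v$, and turns the last two switches into the first two. It is therefore enough to do calculations for $k=1,2$.

Fix sampling times $t_0<T_1<t_1<\dots<T_4<t_4=t_0+\Delta$, and extend them periodically. At a sampling time we write a nearby state as
\begin{equation}\label{coords}
u=\bu+\alpha\,\dot{\bu},\qquad v=\bv+\beta\,\dot{\bv},\qquad \gamma=\beta-\alpha .
\end{equation}
To first order, $\alpha$ and $\beta$ are the times by which the two populations are ahead of the oscillation. For $F=H$ they are constant between switches.

\section{A network with long-range excitation}\label{sec:network}

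We now couple nodes through their excitatory populations:
\begin{equation}\label{net}
\begin{aligned}
\dot u_i&=-u_i+F(U_i), & U_i&=I_u+w\textstyle\sum_jG_{ij}u_j-w^{vu}v_i,\\
\tau\dot v_i&=-v_i+F(V_i), & V_i&=I_v+w^{uv}u_i-w^{vv}v_i .
\end{aligned}
\end{equation}
The matrix $G$ is non-negative with unit row sums, so every solution of \eqref{node} gives a synchronous solution of \eqref{net}. This is the network of \cite{CLST} with $\mathcal W^{uu}=wG$ and with the other three connectivities local. We also allow a neural field, in which $i\in\mathbb R^n$ and $Gu=(1-g)u+gK*u$, where $0<g\le1$, $K\ge0$ and $\int K=1$. States are then bounded measurable functions and sums stand for integrals. All distances are measured in the supremum norm.

\subsection{Passage through a switching manifold}

Each node has its own coordinates \eqref{coords}. A superscript $+$ will denote values after the step under discussion, and $x_+=\max(x,0)$.

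\begin{lemma}\label{lem:switch}
There is $\delta_*>0$ such that the following holds for every $G$. Suppose that $|\alpha_i|,|\beta_i|\le\delta$ at time $t_{k-1}$, where $\delta+\epsilon\le\delta_*$. Then there is a unique solution on $[t_{k-1},t_k]$, and it stays within $O(\delta+\epsilon)$ of the oscillation. Each $U_i$ (for odd $k$) or $V_i$ (for even $k$) vanishes once, at a time $T_k-\theta_i$ with $\theta_i=O(\delta+\epsilon)$. Up to errors $O(\delta^2+\epsilon)$, for odd $k$,
\begin{gather}
a_k\theta_i-w\sum_jG_{ij}(\theta_j-\theta_i)_+=(a_k+wp_k)\beta_i-wp_k(G\alpha)_i,\label{theta}\\
\alpha_i^+=\alpha_i+\frac{\theta_i-\alpha_i}{1-p_k},\qquad\beta_i^+=\beta_i,\label{odd}
\end{gather}
and for even $k$,
\begin{equation}\label{even}
\alpha_i^+=\alpha_i,\qquad\gamma_i^+=-s_{k-1}\gamma_i .
\end{equation}
The number $\delta_*$ and the implied constants depend only on the node and on $f$.
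\end{lemma}

\begin{proof}
Fix a small $r>0$, take $\delta_*\ll r$, and call $|t-T_k|\le r$ the window. Outside the window the inputs of the oscillation are bounded away from zero. A continuation argument therefore shows that the solution enters the window within $O(\delta+\epsilon)$ of the oscillation. Velocities are bounded independently of $F$ and $G$, so inside the window all nodes are within $O(r)$ of $(\bu,\bv)(T_k)$.

Let $k=1$. In the window $V_i$ is negative and bounded away from zero, and
\[
\dot U_i=a_1+w\sum_jG_{ij}F(U_j)+O(r+\epsilon)\ge a_1/2 .
\]
So $U_i$ has at most one zero $\hat t_i$ there (put $\hat t_i=\infty$ if it has none), and $\int|F(U_i)-H(U_i)|\,\dd t=O(\epsilon)$. With $\zeta(t)=(1-\e^{-t})_+$, integration of \eqref{net} gives
\begin{equation}\label{rep}
\begin{aligned}
u_i(t)&=(1-\alpha_i)p_1\e^{T_1-t}+\zeta(t-\hat t_i)+O(\epsilon),\\
v_i(t)&=(1-\beta_i/\tau)\bv(T_1)\e^{(T_1-t)/\tau}+O(\epsilon).
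\end{aligned}
\end{equation}
Let $\Phi_i(t)$ be the input $U_i$ formed from the exponential terms alone. Then $\Phi_i(T_1)=O(\delta)$ and $\dot\Phi_i\ge a_1/2$ in the window, and
\begin{equation}\label{input}
U_i(t)=\Phi_i(t)+w\sum_jG_{ij}\zeta(t-\hat t_j)+O(\epsilon).
\end{equation}
The sum is non-negative, so $\hat t_i\le T_1+O(\delta+\epsilon)$. It vanishes for $t\le\inf_j\hat t_j$, so $\inf_j\hat t_j\ge T_1-O(\delta+\epsilon)$. The solution thus leaves the window within $O(\delta+\epsilon)$ of the oscillation, and \eqref{rep} remains valid up to $t_1$. Expanding $U_i(T_1-\theta_i)=0$ and using \eqref{speeds} gives \eqref{theta}. Evaluating \eqref{rep} at $t_1$ gives \eqref{odd}.

Let $\mathcal T$ send a family of times $(\hat t_j)$ in the window to the family of roots $t$ of $\Phi_i(t)+w\sum_jG_{ij}\zeta(t-\hat t_j)=0$. These roots lie in the window. Since $\dot\Phi_i\ge a_1/2$ and $0\le\dot\zeta\le1$, increasing every $\hat t_j$ by at most $y\ge0$ increases every root by at most $2wy/(2w+a_1)$. So $\mathcal T$ is a contraction. For $F=H$ its fixed point gives the unique solution. For a sigmoid the equations are Lipschitz.

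For $k=2$ we have $\dot V_i=a_2-w^{vv}F(V_i)/\tau+O(r+\epsilon)$, which is again bounded below by a positive constant. The same argument applies, now with no interaction between nodes. Up to $O(\delta^2+\epsilon)$ it gives
\[
\theta_i=\alpha_i+\frac{w^{vv}p_2}{\tau a_2}\gamma_i,\qquad\beta_i^+=\frac{\theta_i-p_2\beta_i}{1-p_2},\qquad\alpha_i^+=\alpha_i .
\]
By \eqref{s} this is \eqref{even}.
\end{proof}

Over the two switches at $T_k$ and $T_{k+1}$, with $k$ odd, \eqref{odd} and \eqref{even} combine to give
\begin{equation}\label{half}
\alpha^+=\alpha+\frac{\theta-\alpha}{1-p_k},\qquad\gamma^+=s_k(\alpha^+-\alpha-\gamma).
\end{equation}
These relations are linear, so they also hold for differences between nodes. Whenever $\theta-\alpha=(1-p_k)(B\alpha+A\gamma)$, they act on $(\alpha,\gamma)$ by the matrix
\begin{equation}\label{M}
M_k=\begin{bmatrix}1+B&A\\ s_kB&s_k(A-1)\end{bmatrix}.
\end{equation}
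For an isolated node $B=0$ and $A=(a_k+wp_k)/((1-p_k)a_k)$. Its multipliers are thus $1$ and
\begin{equation}\label{mu0}
\mu_0=\prod_{k=1,3}\frac{s_kp_k(a_k+w)}{(1-p_k)a_k},
\end{equation}
in agreement with the Floquet exponent in \cite{CLST}.

Shifting the origin of time by $O(\delta+\epsilon)$ adds the same number to every $\alpha_i$ and $\beta_i$, up to $O(\delta^2+\epsilon)$. For one node, the return map to $\alpha=0$ is therefore $\gamma\mapsto\mu_0\gamma+O(\gamma^2+\epsilon)$. If $\mu_0<1$, the intermediate value theorem gives a periodic orbit of the sigmoidal node within $O(\epsilon)$ of the oscillation. This is what we mean by the synchronous orbit when $\epsilon>0$.

\subsection{A runaway instability}

Consider first two nodes with
\begin{equation}\label{two}
G=\begin{bmatrix}1-\ell&\ell\\ m&1-m\end{bmatrix},\qquad\ell,m\in[0,1].
\end{equation}
Let $\alpha,\gamma,\theta$ denote values at node 1 minus values at node 2. Subtracting the two equations \eqref{theta} gives, up to $O(\delta^2+\epsilon)$,
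\begin{equation}\label{gap}
a_k\theta+wm\,\theta_+-w\ell\,(-\theta)_+=\bigl(a_k+wp_k(\ell+m)\bigr)\alpha+(a_k+wp_k)\gamma .
\end{equation}
The left-hand side has the sign of $\theta$. So node 1 switches first if $\alpha$ and $\gamma$ are positive and dominate the error. The gap $(\alpha,\gamma)$ then evolves by \eqref{M}, with
\begin{equation}\label{AB}
A=A_k=\frac{a_k+wp_k}{(1-p_k)(a_k+wm)},\qquad B=B_k=\frac{w\bigl(p_k(\ell+m)-m\bigr)}{(1-p_k)(a_k+wm)} .
\end{equation}
Now suppose that
\begin{equation}\label{cond}
m<p\,(\ell+m).
\end{equation}
Then $B_k>0$. Also $(1-p_k)m<p_k\ell\le p_k$, so $A_k>1$. Hence \emph{all entries of $M_1$ and $M_3$ are positive}. The order of the two nodes reproduces itself, and the Perron eigenvalue of $M_3M_1$ satisfies
\begin{equation}\label{perron}
\mu\ge(1+B_1)(1+B_3)>1 .
\end{equation}

To transfer this to a network, we call a non-empty proper set of nodes $\cS$ an \emph{$(\ell,m,\xi)$-splitting} if
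\[
\Bigl|\sum_{j\in\cS}G_{ij}-(1-\ell)\Bigr|\le\xi\quad(i\in\cS),\qquad\Bigl|\sum_{j\in\cS}G_{ij}-m\Bigr|\le\xi\quad(i\notin\cS).
\]
A solution for \eqref{two} is \emph{lifted} to the network by copying node 1 to $\cS$ and node 2 to its complement. For $\xi=0$ the lift solves \eqref{net}. In general we have the following estimate.

\begin{lemma}\label{lem:compare}
Let $x$ solve \eqref{net} and let $\tilde x$ be a lifted solution, both satisfying the hypothesis of Lemma~\ref{lem:switch} at $t_{k-1}$. Then
\[
\|x-\tilde x\|(t_k)\le L\bigl(\|x-\tilde x\|(t_{k-1})+\epsilon+\xi\bigr),
\]
where $L$ depends only on the node and on $f$.
\end{lemma}

\begin{proof}
Let $k=1$, and form $\mathcal T$ from $x(t_0)$. By \eqref{input}, the switching times of $x$ are fixed by $\mathcal T$ up to $O(\epsilon)$. Those of $\tilde x$ are fixed up to $O(\|x-\tilde x\|(t_0)+\epsilon+\xi)$, because on bounded lifted vectors $G$ acts as \eqref{two} up to $O(\xi)$. Since $\mathcal T$ is a contraction, the two families of times differ by the same order. Now use \eqref{rep}. For $k=2$, each switching time is a Lipschitz function of the state of its own node, up to $O(\epsilon)$.
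\end{proof}

\begin{theorem}\label{thm:runaway}
Suppose that the node has a stable oscillation, and that $\ell,m\in[0,1]$ satisfy \eqref{cond}. There are $\delta_0,C,\nu>0$, depending only on the node, $f$, $\ell$ and $m$, with the following property. Let $\cS$ be an $(\ell,m,\xi)$-splitting of any network or neural field \eqref{net}, and let $\delta>0$ satisfy
\[
C(\epsilon+\xi^\nu)\le\delta\le\delta_0 .
\]
Then some solution starts within $\delta$ of the synchronous state $(\bu,\bv)(t_0)$ and, after a time at most $C\log(1/\delta)$, satisfies
\[
|u_i-u_j|\ge\delta_0\qquad\text{for all }i\in\cS,\ j\notin\cS .
\]
In particular, if $F=H$ and $\xi=0$, then synchrony is Lyapunov unstable.
\end{theorem}

\begin{proof}
We begin with the two-node network, whose coordinates at $t_0$ form a vector $y\in\mathbb R^4$. Let $\Gamma$ be the linear map over one period obtained from \eqref{theta}--\eqref{even} when node 1 leads at both excitatory switches. It preserves the synchronous plane, where its eigenvalues are $1$ and $\mu_0$, and it acts on the gap by $M_3M_1$. By \eqref{perron} and the Perron-Frobenius theorem, $\mu$ is a simple and strictly dominant eigenvalue of $\Gamma$. Its eigenvector $e$ can be chosen so that both components of its gap are positive.

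Write $y=ze+y'$ with $y'$ in the complementary invariant subspace. Choose a norm there with $\|\Gamma y'\|\le\mu'\|y'\|$, where $1<\mu'<\mu$. Fix $c>0$ so small that, on the cone $\|y'\|\le cz$, both components of the gap are comparable to $z$. If $y$ is in this cone and $C_1\epsilon\le z\le\delta_1$, the errors in Lemma~\ref{lem:switch} are $O(z^2+\epsilon)=O(\delta_1+C_1^{-1})z$. Take $\delta_1$ small and $C_1$ large. Then \eqref{gap} and the positivity of $M_1$ show that node 1 does lead at both switches, so that
\[
y^+=\Gamma y+O(\delta_1+C_1^{-1})z .
\]
It follows that $y^+$ is in the cone and that $\mu'z\le z^+\le2\mu z$.

Start at $y=ze$, with $z$ a small fixed multiple of $\delta$. After $n=O(\log(1/\delta))$ periods $z$ exceeds $\delta_1$ for the first time. At that moment $|u_1-u_2|\ge3\delta_0$, if $\delta_0$ is a small enough multiple of $\delta_1$. Until then the solution stays within $O(\delta_1)$ of the oscillation, and we may assume that $\delta_1\ll\delta_*$.

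Let $\tilde x$ be the lift of this solution, and let $x$ solve \eqref{net} with the same initial state. It remains to show that $R=\|x-\tilde x\|\le\delta_0$ at the sampling times of these $n$ periods. As long as this holds, Lemma~\ref{lem:compare} applies, and iterating it gives
\begin{equation}\label{first}
R\le\delta^{-J}(\epsilon+\xi)
\end{equation}
for a constant $J\ge1$.

For $\epsilon>0$ there is a second estimate. While $R+\xi\le\epsilon$, the bound on $f'$ gives
\[
|F(U_i)-F(\tilde U_i)|\le O(R+\xi)\,\frac{\epsilon}{\epsilon^2+\tilde U_i^2},
\]
and similarly for $V_i$, where $\tilde U_i,\tilde V_i$ are the inputs in the two-node network. There are only four such inputs. Each crosses zero at a speed bounded below, so the last factor has a bounded integral over each period. After enlarging $J$, Gronwall's inequality gives $R+\xi\le\delta^{-J}\xi$.

If $\epsilon>0$ and $\xi\le\epsilon^{J+2}$, the second estimate and $\delta\ge\epsilon$ give $R+\xi\le\epsilon^2$. This justifies its use throughout, and shows that $R\le\delta_0$. Otherwise $\epsilon\le\xi^{1/(J+2)}$. With $\nu=1/(J(J+2))$, \eqref{first} then gives $R\le2C^{-J}$, which is at most $\delta_0$ for large $C$.
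\end{proof}

\subsection{Example: rings, dense networks and neural fields}

Write $G=(1-g)I+gP$, where $P$ is non-negative with unit row sums and $g\in(0,1]$ is the coupling strength. We say that perturbations of size $\delta$ \emph{detach} a set $\cS$ if the conclusion of Theorem~\ref{thm:runaway} holds. It is understood that $0<\delta\le\delta_0$.

\begin{corollary}\label{cor:examples}
Suppose that the node has a stable oscillation, and let $g\in(0,1]$ and $0<\rho<p$.
\begin{enumerate}
\item[(a)] Let $P_{ij}=1/N$ with $N>1/p$. Alternatively, let $P$ average over the $2n$ nearest neighbours on a ring, where $2n+1>1/p$ and $2n+1$ divides $N$. Then synchrony is unstable for $F=H$. For a sigmoid, perturbations of size $C\epsilon$ detach a set of nodes.
\item[(b)] Let all entries of $P$ be at most $\eta$. Then perturbations of size $C(\epsilon+\eta^\nu)$ detach any prescribed node. With $\xi=\sqrt{\eta\log4N}$, perturbations of size $C(\epsilon+\xi^\nu)$ detach a set whose fraction of the network is within $\xi$ of $\rho$. The constants do not depend on $N$ or $P$.
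\item[(c)] In a neural field with any kernel $K\ge0$ of unit integral, synchrony is unstable for $F=H$: arbitrarily small perturbations detach a set of density $\rho$. For a sigmoid, perturbations of size $C\epsilon$ do so.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) In the first case one node is a $(g(1-1/N),g/N,0)$-splitting. In the second, the multiples of $2n+1$ form a $(g,g/(2n),0)$-splitting. Both satisfy \eqref{cond}.

(b) Any single node is a $(g,0,\eta)$-splitting. For the second claim, put each node in $\cS$ independently with probability $\rho$. Since $\sum_jP_{ij}^2\le\eta$, Hoeffding's inequality shows that $\sum_{j\in\cS}P_{ij}$ differs from $\rho$ by more than $\xi$ with probability at most $2\e^{-2\xi^2/\eta}=1/(8N^2)$. The same bound holds for $|\cS|/N$, because $1/N\le\eta$. So some $\cS$ avoids all $N+1$ events, and it is a $(g(1-\rho),g\rho,\xi)$-splitting.

(c) Let $\cS$ be the set of points whose first coordinate, multiplied by a large number $\omega$, has fractional part less than $\rho$. Approximating $K$ in $L^1$ by step functions shows that $K*1_{\cS}\to\rho$ uniformly as $\omega\to\infty$. We obtain $(g(1-\rho),g\rho,\xi)$-splittings with $\xi$ arbitrarily small.
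\end{proof}

For instance, if $G$ is the exponential ring kernel of \cite{CLST} with spatial scale $\sigma$, then (b) applies with $\eta=O(1/\min(\sigma,N))$.

\section{An exactly solvable network}\label{sec:solvable}

To see whether the size $1/p$ is sharp, and what the MSF has to say about it, we take
\begin{equation}\label{family}
\tau=w^{vu}=w^{uv}=1,\quad w^{vv}=b,\quad I_u=\frac{1-w}2,\quad I_v=-\frac{1-b}2,\qquad0\le b<w<1 .
\end{equation}
In this section we write $w=\tanh h$, $b=\tanh k$ and
\[
X=\frac{w-b}{1-wb}=\tanh(h-k)\in(0,w].
\]
In the coordinates $(2u-1,2v-1)$, Heaviside trajectories are straight lines directed at the points $(\pm1,\pm1)$. The identity $(1+bX)(1-wX)=1-X^2$ shows that the parallelogram with successive vertices $-(X,wX)$, $-(bX,X)$, $(X,wX)$, $(bX,X)$ is an oscillation. Its two halves are reflections of one another, and each lasts a time $T=2(h-k)$. For an isolated node,
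\begin{equation}\label{UV}
\dot U=-U+I_u+wF(U)-F(V),\qquad\dot V=-V+I_v+F(U)-bF(V).
\end{equation}
Hence $p_1=\dots=p_4=p$, $a_1=a_3=a$ and $s_1=s_3=s$, with
\begin{equation}\label{data}
p=\frac{1-X}2,\qquad a=\frac{1-w}2,\qquad a_2=a_4=\frac{1+b}2,\qquad s=\frac{1-w}{1+w}.
\end{equation}
Each factor in \eqref{mu0} equals $p/(1-p)=\e^{-T}$, so the oscillation is stable.

\subsection{The master stability function at high gain}

For $\epsilon>0$, the Floquet multipliers of the synchronous orbit are the eigenvalues of the monodromy matrices $\Gamma_\epsilon(\lambda)$ of
\begin{equation}\label{var}
\dot y=\bigl[-I+F'(U)Q_U+F'(V)Q_V\bigr]y,\qquad Q_U=\begin{bmatrix}\lambda w&-1\\0&0\end{bmatrix},\quad Q_V=\begin{bmatrix}0&0\\1&-b\end{bmatrix},
\end{equation}
where $\lambda$ runs over the eigenvalues of $G$. We call a network \emph{undirected} if $G$ is obtained by normalising the rows of a symmetric matrix. Its spectrum then lies in $[-1,1]$, and the eigenvalue $1$ is simple if the network is connected. Put
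\[
b_*=\coth h-1/h\in(0,w).
\]

\begin{theorem}\label{thm:msf}
Consider the node \eqref{family} with a sigmoidal firing rate. If $b<b_*$, there is $\epsilon_0>0$ such that, for $0<\epsilon<\epsilon_0$, synchrony is linearly stable on every connected undirected network. If $b>b_*$, there are $\epsilon_0,g_0>0$ such that, for $0<\epsilon<\epsilon_0$, synchrony is linearly unstable whenever $G$ has an eigenvalue in $[1-g_0,1)$.
\end{theorem}

\begin{proof}
As $\epsilon\to0$, the coefficient $F'(U)$ in \eqref{var} tends uniformly to zero outside windows of half-width $r$ about the excitatory switches. The same holds for $F'(V)$ and the inhibitory switches. Across the first window \eqref{UV} gives $\dot U=a+wF(U)+O(r)+o(1)$. Letting $\epsilon\to0$ and then $r\to0$, and arguing in the same way for $V$, we find that across the respective windows
\[
\int F'(U)\,\dd t\to\int_0^1\frac{\dd F}{a+wF}=\frac{2h}w,\qquad\int F'(V)\,\dd t\to\int_0^1\frac{\dd F}{a_2-bF}=\frac{2k}b ,
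\]
where $k/b=1$ if $b=0$. The other two switches give the same limits by reflection. Only one of $Q_U,Q_V$ is active in each window. Hence $\Gamma_\epsilon(\lambda)\to M(\lambda)^2$, locally uniformly in $\lambda\in\mathbb C$, where
\[
M=-\e^{-T}\e^{2kQ_V/b}\,\e^{2hQ_U/w}=-\e^{-T}\begin{bmatrix}1&0\\ \frac2{1+b}&\e^{-2k}\end{bmatrix}\begin{bmatrix}\e^{2\lambda h}&-\frac{\e^{2\lambda h}-1}{\lambda w}\\0&1\end{bmatrix}.
\]
This limit does not depend on the profile $f$.

Let $-1\le\lambda\le1$, and put $t=(1-\lambda)h$, $\Lambda=\sinh(\lambda h)/(\lambda\sinh h)\in(0,1]$ and $E=\e^{(\lambda-2)h+k}<1$. Then $\det M=E^2$ and $\operatorname{Tr}M=2E[2\Lambda\cosh h\cosh k-\cosh(\lambda h+k)]$, so
\begin{align}
\det(I+M)&=4E\,[\Lambda\cosh h\cosh k+\sinh h\sinh(t-k)],\label{plus}\\
\det(I-M)&=4E\cosh h\cosh k\,[\cosh t-b\sinh t-\Lambda].\label{minus}
\end{align}
Expression \eqref{plus} is positive. This is clear if $t\ge k$. If $t<k$, it follows from $\Lambda\ge\sinh(h-t)/\sinh h\ge\sinh(k-t)/\sinh k$. Since $\cosh t-\coth h\sinh t=\lambda\Lambda$, the bracket in \eqref{minus} equals
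\begin{equation}\label{sign}
(1-\lambda)\left[\bigl(1+(b_*-b)h\bigr)\frac{\sinh t}t-\Lambda\right].
\end{equation}

Time translation gives $\det(I-\Gamma_\epsilon(1))=0$. So $\chi_\epsilon(\lambda)=\det(I-\Gamma_\epsilon(\lambda))/(1-\lambda)$ is entire, and it converges locally uniformly to $\chi_0=\det(I-M)\det(I+M)/(1-\lambda)$.

If $b<b_*$, then \eqref{sign} shows that $\chi_0>0$ on $[-1,1]$. Moreover $\det M^2<1$, and $\det(I+M^2)>0$ because $M$ cannot have eigenvalues $\pm{\rm i}$. For small $\epsilon$ we therefore have $\det\Gamma_\epsilon<1$ on $[-1,1]$ and $\det(I\pm\Gamma_\epsilon)>0$ on $[-1,1)$. These inequalities place every multiplier, other than the trivial one at $\lambda=1$, inside the unit circle.

If $b>b_*$, then $\chi_0(1)<0$. So $\det(I-\Gamma_\epsilon)<0$ on a fixed interval $[1-g_0,1)$ for all small $\epsilon$, and there is a real multiplier greater than one.
\end{proof}

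\subsection{The critical network size}

Now let $G_{ij}=(1-g)\delta_{ij}+g/N$. The only transverse eigenvalue is $1-g$, so the MSF gives the same answer for all $N\ge2$. The Heaviside network has $N!$ possible orders at each excitatory switch. We shall see that a pair of nodes feels this order only through one scalar, whose effect can be controlled by a quadratic form as in the theory of absolute stability. Put
\[
N_c=\frac1p=\frac{2(1-wb)}{(1-w)(1+b)}>2 .
\]

\begin{theorem}\label{thm:size}
Consider $N\ge2$ nodes \eqref{family}, coupled all-to-all with any $g\in(0,1]$.
\begin{enumerate}
\item[(a)] If $N<N_c$, there are $\delta_0,C,c>0$ such that the following holds for $0\le\epsilon\le\delta_0$. A solution that starts within $\delta\le\delta_0$ of $(\bu,\bv)(t_0)$ is, at all later times $t$, within $C(\delta\e^{-c(t-t_0)}+\epsilon)$ of the synchronous Heaviside orbit. In particular, synchrony is orbitally exponentially stable for $F=H$.
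\item[(b)] If $N>N_c$, synchrony is unstable for $F=H$. For a sigmoid with small $\epsilon$, perturbations of size $O(\epsilon)$ detach a node.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (b) is Corollary~\ref{cor:examples}(a). For (a), let $\alpha,\gamma,\theta$ be the differences between two nodes $i$ and $j$. If $\theta_i>\theta_j$, then
\[
\sum_l\bigl[(\theta_l-\theta_j)_+-(\theta_l-\theta_i)_+\bigr]=\int_{\theta_j}^{\theta_i}\#\{l:\theta_l>x\}\,\dd x ,
\]
and the integrand lies between $1$ and $N-1$. So, whatever the order of the nodes, \eqref{theta} gives
\begin{equation}\label{pair}
(a+gw\overline m)\theta=(a+gwp)\alpha+(a+wp)\gamma
\end{equation}
for some $\overline m\in[1/N,1-1/N]\subset(p,1-p)$. We omit the errors $O(\delta^2+\epsilon)$ until the last step.

\emph{A change of variables.} Put
\[
Y=\frac{gwp}a,\qquad A=\frac{a+wp}{(1-p)(a+gwp)}>1,\qquad q=s(A-1),\qquad\theta_0=\alpha+(1-p)A\gamma .
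\]
Then \eqref{pair} reads $\theta=(1-\kappa)\theta_0$, where
\begin{equation}\label{kappa}
0<\kappa=\frac{gw(\overline m-p)}{a+gw\overline m}<\frac{2XY}{1-X+(1+X)Y}.
\end{equation}
The upper bound is the value at $\overline m=1-p$. With $D=(1+w)X+(1+X)Y$ and $Z=(1+w)(1+X)(1+Y)$, \eqref{data} gives $sA=2(1-wX)/Z$ and $1-q=2D/Z$. In particular $0<q<1$. We use the coordinates
\[
\phi=\alpha+\frac{A\gamma}{1-q},\qquad\psi=\phi-\theta_0=\frac{(p+(1-p)q)A}{1-q}\,\gamma .
\]
In terms of $z=\kappa\theta_0=\kappa(\phi-\psi)$, the half-period map \eqref{half} becomes $\phi^+=\phi-e_1z$ and $\psi^+=q\psi-e_2z$, where
\begin{gather*}
e_1=\frac{1+s}{(1-p)(1-q)}=\frac{2(1+Y)}D,\\
\frac{e_2}{1-q}=\frac{sA}{(1-q)^2}\Bigl(q+\frac p{1-p}\Bigr)=\frac{(1-wX)\bigl[(1+w)(1-X)+(w-X)Y\bigr]}{D^2}.
\end{gather*}

\emph{A common Lyapunov function.} The positive definite form $\mathcal E=\phi^2/e_1+\psi^2/e_2$ satisfies
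\[
\mathcal E-\mathcal E^+=\Bigl(\frac2\kappa-e_1-e_2\Bigr)z^2+2(1+q)z\psi+\frac{1-q^2}{e_2}\psi^2 .
\]
The right-hand side is positive definite if $1/\kappa>e_1/2+e_2/(1-q)$. By \eqref{kappa} it suffices to prove that
\begin{equation}\label{need}
XYe_1+\frac{2XYe_2}{1-q}\le1-X+(1+X)Y .
\end{equation}
From $D\ge(1+X)(X+Y)$ and $4XY\le(X+Y)^2$ we get
\[
XYe_1\le\frac{2XY}{1+X}\Bigl(1+\frac{1-X}{X+Y}\Bigr)\le\frac{4XY+(1-X)(X+Y)}{2(1+X)} .
\]
From $D^2\ge4(1+w)(1+X)XY$ and $(w-X)/(1+w)\le1/2$ we get
\[
\frac{2XYe_2}{1-q}\le\frac{1-X+Y/2}{2(1+X)} .
\]
The two bounds add up to $(1-X)/2+(3+6X)Y/(4+4X)$, which proves \eqref{need}. As $\overline m$ ranges over a compact set, $\mathcal E^+\le c_1^2\mathcal E$ for some $c_1<1$.

\emph{The nonlinear estimate.} Let $\mathcal D$ be the largest value of $\sqrt{\mathcal E}$ over all pairs of nodes. Restoring the errors, over half a period we have
\[
\mathcal D^+\le c_1\mathcal D+O(\delta^2+\epsilon),\qquad|\gamma_1^+|\le\e^{-T}|\gamma_1|+O(\mathcal D+\delta^2+\epsilon).
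\]
The second bound holds because, by \eqref{pair}, equation \eqref{theta} for node 1 differs from that of an isolated node by $O(\mathcal D+\delta^2+\epsilon)$. At each step we shift the origin of time to restore $\alpha_1=0$, which alters $\mathcal D$ and $\gamma_1$ only by $O(\delta^2+\epsilon)$. On $\alpha_1=0$ the quantity $\mathcal R=\mathcal D+c_2|\gamma_1|$ is a norm. For small $c_2>0$ it satisfies $\mathcal R^+\le c_3\mathcal R+O(\mathcal R^2+\epsilon)$ with $c_3<1$. Iterating, and using Lemma~\ref{lem:switch} between sampling times, proves (a).
\end{proof}

\subsection{Example: two and three nodes}

For $(w,b)=(1/4,0)$ we have $b<b_*$ and $N_c=8/3$. The high-gain MSF certifies synchrony on every connected undirected network. Yet three Heaviside nodes coupled all-to-all are unstable for every $g\in(0,1]$, and the sigmoidal triple is pulled apart by a perturbation of size $O(\epsilon)$.

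For $(w,b)=(1/2,1/4)$ we have $b>b_*\approx0.18$ and $N_c=14/5$. Now a weakly coupled pair is linearly unstable at all sufficiently high gains, although the Heaviside pair is exponentially stable. This instability is confined to a distance $O(\epsilon)$ from synchrony. In both examples it is the Heaviside network, and not the MSF, that predicts behaviour on a scale independent of the gain.

\section{A network with conduction delays}\label{sec:delay}

Synchrony in delayed Wilson-Cowan networks has recently been studied by harmonic balance \cite{Meijer} and by phase reduction at weak coupling \cite{Nelson}. With a Heaviside rate, delays remove the problem of ordering. No node learns of a neighbour's switch before making its own, so that in effect every node is a leader. We take $F=H$ and replace the excitatory input in \eqref{net} by
\[
U_i(t)=I_u+w\sum_jG_{ij}u_j(t-d_{ij})-w^{vu}v_i(t),\qquad d_{ii}=0,\quad d_{ij}>0\ \ (i\ne j).
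\]
A \emph{synchronous oscillation} is a periodic solution, common to all nodes, on which every pair $U_i,V_i$ switches as in \S\ref{sec:node}. We define $T_k$, $p_k$ and $s_k$ from this solution.

\begin{theorem}\label{thm:delay}
Let $G$ be any finite non-negative matrix with unit row sums, other than the identity. Every synchronous oscillation of the delayed Heaviside network for which
\[
\max_{i,j}d_{ij}<\min\{T_3-T_1,\ T_1+\Delta-T_3\}
\]
has a Floquet multiplier outside the unit circle, and is orbitally unstable.
\end{theorem}

\begin{proof}
Put $\widetilde G_{ij}=G_{ij}\e^{d_{ij}}$. The bound on the delays gives $\bu(T_1-d_{ij})=p_1\e^{d_{ij}}$ and $1-\bu(T_3-d_{ij})=p_3\e^{d_{ij}}$. Since all $U_i$ vanish at $T_1$, the rows of $\widetilde G$ have a common sum $R$, and the incoming speeds $a_k$ are common to all nodes. The trace of $\widetilde G$ is less than $NR$, so it has an eigenvalue $\lambda\ne R$. As $|\lambda|\le R$, the number $z=R-\lambda$ has positive real part.

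Choose $t_0$ so close to $T_1$ that $\bu$ is decaying throughout a neighbourhood of $[t_0-\max d_{ij},t_0]$. Consider histories in which each $u_i$ is a multiple of $\e^{-t}$ on this interval. Near the oscillation, the flow over one period preserves this $2N$-dimensional family. It acts smoothly on it, since each switching time is a simple root of a sum of exponentials that contains no neighbour's response to the same switch. The calculation in Lemma~\ref{lem:switch} gives the linearisation, with \eqref{theta} replaced by
\[
a_k\theta_i=(a_k+wRp_k)\beta_i-wp_k(\widetilde G\alpha)_i .
\]
On the mode $\lambda$ the two half periods therefore act by \eqref{M}, with
\[
A_k=\frac{a_k+wRp_k}{(1-p_k)a_k}>1,\qquad B_k=\frac{wp_k\,z}{(1-p_k)a_k}.
\]

Since $z$ may be complex, we replace the positive quadrant by a sector. We may assume that $0\le\arg z<\pi/2$. Suppose that $\omega=\gamma/\alpha$ is zero or has argument in $[0,\arg z]$, and put $Q=B_k+(A_k-1)\omega$. Then
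\[
\frac{\alpha^+}\alpha=1+\omega+Q,\qquad\omega^+=\frac{s_kQ}{1+\omega+Q}.
\]
Taking $\arg0=0$, we have $\arg\omega\le\arg Q\le\arg z$. So $1+\omega+Q$ has argument in $[0,\arg Q]$, and $\omega^+$ lies in the same sector as before. Moreover $|\alpha^+/\alpha|\ge1+\operatorname{Re}B_k$. Iterating from $(\alpha,\gamma)=(1,0)$ shows that $M_3M_1$ has spectral radius at least $(1+\operatorname{Re}B_1)(1+\operatorname{Re}B_3)>1$.

By the unstable manifold theorem, the period map has a point, other than its fixed point, whose backward iterates converge to that fixed point. This point is not on the periodic orbit, whose points are all fixed. Hence the orbit is unstable.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For Wilson-Cowan networks coupled only through their excitatory populations, the order in which nodes switch produces an instability with a simple threshold. The threshold depends on the extreme values of the excitatory activity, and not on the coupling strength. In coordinates that measure the timing of each population, a small leading group evolves by positive matrices, and this is why the argument applies to every stable non-sliding oscillation. Short conduction delays extend the Heaviside instability to every network.

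The solvable family shows that the high-gain MSF and the Heaviside network answer different questions. The first has a limit that is independent of the shape of the sigmoid, but its verdict may hold only within $O(\epsilon)$ of synchrony. Neither kind of stability implies the other.

Several questions remain. For a finite network without delays and without an exact splitting, we have bounded the size of a destabilising perturbation but have not proved Lyapunov instability. We have shown that $1/p$ is the exact all-to-all threshold only for the family \eqref{family}. Our results are also local, and do not say whether a detached group later rejoins the others. Finally, they do not cover networks in which the other three pathways are long-range, as they are in the numerical examples of \cite{CLST}. It would be interesting to know how much long-range excitation of the inhibitory populations is needed to restore synchrony.

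\end{document}
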